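# A SHORT PROOF OF THE LOCAL CONVERGENCE OF THE GRADIENT METHOD FOR SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Throughout, $X$ and $Y$ are finite-dimensional vectors, inequalities between vectors are componentwise, a prime denotes transposition, and $|\cdot|$ is Euclidean length. Let $F(X,Y)$ be linear in $Y$, a term free of $Y$ being allowed. The leading example is

$$F(X,Y)=g(X)+\sum_j Y_j\left\{1-[f_j(X)]^{1+\gamma}\right\},\tag{1}$$

which Arrow and Hurwicz [1] associate with the problem of maximizing $g$ subject to $f_j\le 1$, $X\ge0$. A non-negative pair $(\bar X,\bar Y)$ will be called a *saddle-point* if

$$F(X,\bar Y)\le F(\bar X,\bar Y)\le F(\bar X,Y)\tag{2}$$

for all $Y\ge0$ and all $X\ge0$ near $\bar X$. The maximum in $X$ is thus a local one, as it is in the conclusion proved in [1]. Section 5 shows that the conclusion would be false with a global maximum.

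Write $Z=(X,Y)$ and $G=(F_X,-F_Y)$, and let a bar denote evaluation at $\bar Z=(\bar X,\bar Y)$. The first-order conditions for (2) are

$$\bar G_k\le0\ \text{ for all }k,\qquad \bar Z_k=0\ \text{ if }\bar G_k<0.\tag{3}$$

Following [1], call $k$ a *corner* index if $\bar G_k<0$ and an *interior* index if $\bar G_k=0$.¹ Let $X^2$ be the vector of interior components of $X$. The basic hypothesis is that

$$\bar F_{X^2X^2}\ \text{ is negative definite.}\tag{4}$$

Arrow and Hurwicz showed that the gradient method converges locally when (4) holds, $F$ is analytic, and the interior components of $\bar Z$ are positive. They expand $G$ in power series and estimate the remainders. They then piece the solution together from a succession of smooth systems, establish its continuity in the initial position, and restart it from a limit-point.

The method was developed further in [2]. For concave programs, Cherukuri, Mallada and Cortés [3] prove convergence by citing the existence theory of projected dynamical systems [4] and an invariance principle for discontinuous equations; see also [5]. Goebel [6] and Niederländer [7] use monotone operators, and [8] gives local results without sign constraints. The theorems of [3] and [5–8] either assume concavity in all of $X$ or omit the sign constraints, whereas (4) allows $F$ to be convex in the corner variables.

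The proof given here needs nothing beyond calculus and the Cauchy–Lipschitz theorem. It rests on two observations. First, near $\bar Z$ the solutions of the discontinuous system are exactly the positive parts of the solutions of a single Lipschitz equation. Second, once the corner components have vanished, one matrix inequality controls both the speed and the distance to any nearby rest point. No series, induction on switching times, continuity in the initial position, or invariance principle is required. The argument also replaces analyticity by two continuous derivatives and shows that $Y(t)$ converges.

The separate ingredients have antecedents. Projecting an accumulated pay-off is the device of projected reinforcement learning [9, Example 3.2]. The decreasing distance and the vanishing of the corner components in finite time are in [1], and reduction to a face is familiar for projected systems [4]. The use of the speed as a Lyapunov function goes back to Krasovskii, and the form needed here appears in [7, inequality (6)]. Averaged Hessians, and the sum of squared speed and squared distance, are used in [5, Proposition 4.1 and Theorem 5.1]. The passage from one limit-point to convergence is the argument associated with Opial [10]. What is contributed here is the exact reduction to a Lipschitz equation and the resulting short proof.

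¹ For a component of $Y$, a corner index is one with $\bar F_{Y_j}>0$. This is the sign used in the proof in [1], at (4.16) and (4.18); footnote 2 there prints the opposite sign.

## 2. Description of the Gradient Method.

In the present notation, equations (2.1–4) of [1] read

$$\dot Z_k=0\quad\text{if }G_k(Z)<0\text{ and }Z_k=0,\tag{1}$$

$$\dot Z_k=G_k(Z)\quad\text{otherwise.}\tag{2}$$

A *solution* is a non-negative, locally absolutely continuous curve satisfying (1–2) for almost all $t$. Uniqueness will be proved in this class. The solution constructed in Section 4 satisfies the equations at every $t$, if the dot is read as a right-hand derivative.

The Cauchy–Lipschitz theorem will be used in the following form. If $H$ is bounded and Lipschitz on an open set, then $\dot W=H(W)$ has exactly one solution from each point of that set. This solution continues for all $t\ge0$ unless it reaches the boundary in finite time.

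## 3. Theorem.

*Suppose that $F(X,Y)$ is linear in $Y$ and twice continuously differentiable in a neighborhood of a saddle-point $\bar Z=(\bar X,\bar Y)$. Assume (a) condition (1.4), and (b) $\bar Z_k>0$ for each interior index $k$.*

*Then from each non-negative initial position close enough to $\bar Z$, the system (2.1–2) has exactly one solution on $t\ge0$. As $t\to\infty$, $X(t)$ tends to $\bar X$ and $Y(t)$ tends to a limit $Y^*$, and $(\bar X,Y^*)$ is a saddle-point in the sense of (1.2).*

## 4. Proof.

By continuity, (a) and (b), there are positive constants $r,a,c,M$ such that on the convex set

$$U=\{Z\ge0:\ |Z-\bar Z|<r\}$$

the field $G$ is continuously differentiable and Lipschitz, $|G|\le M$, and

$$G_k\le-a\ \text{ for corner }k,\qquad Z_k>0\ \text{ for interior }k,\tag{1}$$

$$u'F_{X^2X^2}\,u\le-c|u|^2\ \text{ for all }u.\tag{2}$$

Put $\tau=r/(a+M)$, and let $Z(0)\ge0$ satisfy $|Z(0)-\bar Z|<a\tau$.

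We first remove the discontinuity. Given a continuous curve $Z(t)$ in $U$, put

$$W(t)=Z(0)+\int_0^tG(Z(s))\,ds,$$

and let $W^+$ have components $\max(W_k,0)$. Then $Z$ solves (2.1–2) if and only if $Z=W^+$. Indeed, for an interior index we have $Z_k>0$, and both statements say that $Z_k=W_k$. For a corner index we have $\dot W_k=G_k<0$, and both say that $Z_k$ equals $W_k$ until this reaches zero and stays at zero afterwards. The solutions in $U$ are therefore exactly the curves $Z=W^+$ with

$$\dot W=G(W^+),\qquad W(0)=Z(0).\tag{3}$$

The right-hand side of (3) is bounded and Lipschitz on the open set $|W^+-\bar Z|<r$. Hence (2.1–2) has one and only one solution, which continues unless $|Z-\bar Z|$ reaches $r$.

This cannot happen by time $\tau$, since the speed is at most $M$ and $|Z(0)-\bar Z|+M\tau<r$. For a corner index, (1) gives $W_k(t)<a\tau-at$. So from time $\tau$ on the solution lies in the convex set

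$$S=\{Z\in U:\ Z_k=0\text{ for all corner }k\}.$$

We next prove convergence. For this part of the argument, fix the corner components at zero and let $X,Y,Z,G$ stand for their interior parts. Then $G(\bar Z)=0$, and $\dot Z=G(Z)$ for $t\ge\tau$. Since $F$ is linear in $Y$, the Jacobian of $G$ is

$$J=\begin{pmatrix}F_{XX}&F_{XY}\\-F_{XY}'&0\end{pmatrix}.$$

The off-diagonal blocks cancel in its quadratic form, so (2) gives

$$w'Jw\le-c|u|^2\quad\text{for all }w=(u,v).\tag{4}$$

Let $Z^*=(X^*,Y^*)$ be any zero of $G$ in $S$. Then $\dot Z=G(Z)-G(Z^*)=A(Z-Z^*)$, where $A$ is the average of $J$ over the segment from $Z^*$ to $Z$ and so also satisfies (4). Moreover $\ddot Z=J\dot Z$. Taking $w=Z-Z^*$ and then $w=\dot Z$, we obtain

$$\frac{d}{dt}|Z-Z^*|^2\le-2c\,|X-X^*|^2,\tag{5}$$

$$\frac{d}{dt}|\dot Z|^2\le-2c\,|\dot X|^2=-2c\,|F_X|^2.\tag{6}$$

With $Z^*=\bar Z$, (5) gives $|Z(t)-\bar Z|\le|Z(\tau)-\bar Z|<r$. The solution thus stays in a compact subset of $S$, and it exists and is unique for all time. Adding (5) and (6) and integrating,

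$$2c\int_\tau^\infty\left(|X-\bar X|^2+|F_X|^2\right)dt\le r^2+M^2.\tag{7}$$

Hence the integrand tends to zero along some sequence $t_n\to\infty$. By compactness we may suppose that $Z(t_n)$ tends to a point $Z^*$ of $S$. Then $Z^*=(\bar X,Y^*)$ and $F_X(Z^*)=0$. Also $F_Y(Z^*)=\bar F_Y=0$, because $F_Y$ does not depend on $Y$. So $Z^*$ is a zero of $G$. By (5), $|Z(t)-Z^*|$ is non-increasing, and since it tends to zero along $t_n$,

$$\lim_{t\to\infty}Z(t)=Z^*=(\bar X,Y^*).\tag{8}$$

It remains to check that $Z^*$ is a saddle-point. Restore the corner components. We have $\bar F_Y\ge0$, the interior components of $\bar F_Y$ vanish, and the corner components of $Y^*$ vanish. Therefore

$$F(\bar X,Y)-F(\bar X,Y^*)=\bar F_Y'(Y-Y^*)=\bar F_Y'Y\ge0\quad\text{for all }Y\ge0.\tag{9}$$

If $X\ge0$ is near $\bar X$, then $(X,Y^*)$ lies in $U$. Lower the corner components of $X$ to zero, obtaining $X^0$. This motion stays in $U$ and, by (1), does not decrease $F$. On $S$, the function $F(\cdot,Y^*)$ is concave by (2), and its gradient in the interior variables vanishes at $\bar X$. Hence

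$$F(X,Y^*)\le F(X^0,Y^*)\le F(\bar X,Y^*).\tag{10}$$

The theorem follows from (8), (9) and (10). ∎

## 5. Two Remarks on the Statement of the Theorem.

The maximum in the conclusion need not be global, even if the maximum in the hypothesis is. For scalar $X$ and $Y$, take

$$F(X,Y)=-(X-1)^2+(1-Y)(X-1)^4,\tag{1}$$

which has the form (1.1) with $f^{1+\gamma}=1+(X-1)^4$. The point $(1,1)$ satisfies (1.2) for all $X$ and $Y$, and (a) and (b) hold. Every $(1,Y^*)$ with $Y^*\ge0$ is a rest point, yet $F(\cdot,Y^*)$ is unbounded above whenever $Y^*<1$. If $F$ is concave in $X$ for each $Y\ge0$, the local maximum in the theorem is of course global.

Arrow and Hurwicz suggested in [1, Section 5] that (b) might be dispensed with. *The theorem does remain true without (b)*, with (a) still imposed on all interior indices. For this supplement only, (4.3) is replaced by a published result: if $G$ is Lipschitz on the non-negative orthant, then (2.1–2) has exactly one solution on $t\ge0$ from each non-negative initial position ([4, Theorem 2.5]; see also [3, Proposition 2.2]).

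Choose $U$, $\tau$ and $Z(0)$ as before, omitting the positivity in (4.1). Apply the quoted result to $G$ composed with the nearest-point projection onto the closure of $U$. In $U$ the speed is at most $M$, and each corner component falls at rate at least $a$ until it vanishes. So the solution again lies in $S$ from time $\tau$ for as long as it stays in $U$, and we again suppress the corner components.

For any solution, $\dot Z_k-G_k(Z)$ is non-negative and vanishes unless $Z_k=0$. Together with (4.4), this shows that two solutions $Z,\tilde Z$ in $S$ satisfy, almost everywhere,

$$\frac{d}{dt}|Z-\tilde Z|^2\le2(Z-\tilde Z)'\left[G(Z)-G(\tilde Z)\right]\le-2c\,|X-\tilde X|^2.\tag{2}$$

The choice $\tilde Z=\bar Z$ confines $Z$ to a compact subset of $S$ and makes $|X-\bar X|^2$ integrable. The choice $\tilde Z(t)=Z(t+h)$, with $h>0$, gives

$$2c\int_\tau^\infty|X(t+h)-X(t)|^2\,dt\le M^2h^2,$$

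so $|\dot X|^2$ is integrable by Fatou's lemma. Thus there are times $t_n\to\infty$, at which (2.1–2) hold, with $\dot X(t_n)\to0$ and $Z(t_n)\to Z^*=(\bar X,Y^*)\in S$.

Now $F_{X_i}\le\dot X_i$, with equality when $X_i>0$. In the limit, $F_{X_i}(Z^*)\le0$, with equality when $\bar X_i>0$. As before, $F_Y(Z^*)=0$. Hence $Z^*$ is a constant solution, and (2) gives $Z(t)\to Z^*$. The proofs of (4.9) and (4.10) are unchanged, except that the vanishing of the gradient is replaced by the inequality $F_{X^2}(Z^*)'(X^2-\bar X^2)\le0$ for $X^2\ge0$.

## 6. Economic Interpretation.

In the production model of [1, Section 6], $X_i$ is the level of activity $i$, $F_{X_i}$ is its marginal profit, and $p_j=(1+\gamma)Y_jf_j^{\gamma}$ is the price of commodity $j$. Corner indices mark the activities that are unprofitable at the margin at $\bar Z$ and the commodities that are in excess supply there.

Under the hypotheses of the theorem, and for a start near $\bar Z$, equation (4.3) is a rule of bookkeeping. Each manager keeps an account $W_i$, equal to the initial activity level plus accumulated marginal profit. The plant operates at level $W_i$ while the account is positive and is closed otherwise. By time $\tau$ the unprofitable plants have closed and the surplus commodities are free. By (4.8), the prices then converge along with the activity levels, even when the equilibrium prices are not unique.
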